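\documentclass[pre,aps]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cM}{\mathcal M}
\newcommand{\qe}{q_{EA}}
\DeclareMathOperator{\sech}{sech}

\begin{document}
\title{Overlaps beyond $q_{EA}$ in the Sherrington-Kirkpatrick model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We compute the quenched free-energy cost $\Delta F(q)$ of forcing two copies of the Sherrington-Kirkpatrick model, at the same temperature and in zero field, to have an overlap $\qe<|q|<1$. At every positive temperature the cost is given by a scalar Parisi functional whose order parameter takes values in $[0,2]$: the ansatz of Franz, Parisi and Virasoro is exact. For every $T<T_c$, using Lopatto's theorem on the support of the Parisi measure, we prove $\Delta F(\qe+\delta q)=\kappa\,\delta q^3+O(\delta q^4)$ and find $\kappa$ in closed form. For $T\ge T_c$ the paramagnetic solution gives the cost if and only if $|q|\le T-1$.
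\end{abstract}

\maketitle

\section{Introduction}

This work concerns the overlaps that two equilibrium configurations of the Sherrington-Kirkpatrick (SK) model do not normally have. Let
\[
H(\sigma)=\frac1{\sqrt{2N}}\sum_{i,j=1}^N g_{ij}\sigma_i\sigma_j ,\qquad \sigma\in\{-1,1\}^N,
\]
with independent standard Gaussian $g_{ij}$. Let $\langle\cdot\rangle$ be the average over two independent configurations $\sigma,\tau$ with weights proportional to $e^{\beta H}$, where $\beta=1/T$ and $T_c=1$, and let $R=\sigma\cdot\tau/N$. The largest point of the support of the Parisi measure is $\qe$, the self-overlap of a state. How unlikely is it that two configurations are closer than this? The answer is measured by the free-energy cost
\begin{equation}\label{DF}
\Delta F(q)=-\lim_{\eta\downarrow0}\ \lim_{N\to\infty}\frac1N\log\big\langle 1\{|R-q|\le\eta\}\big\rangle .
\end{equation}
We say that (\ref{DF}) holds if it holds almost surely, with the inner limit read either as a $\liminf$ or as a $\limsup$. It is the cost in a typical sample, and it is even in $q$.

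The cost vanishes on the support of the Parisi measure (see \cite{CPS}), and Lopatto \cite{Lop} has proved that for every $\beta>1$ the support is the whole interval $[0,\qe]$. For $q>\qe$, Franz, Parisi and Virasoro \cite{FPV} proposed a replica solution in which the two copies are \emph{locked}: the overlap functions within each copy and between the copies all coincide. Near $T_c$ they found a cost of order $(q-\qe)^3$. In their study of chaos in temperature, Rizzo and Crisanti \cite{RC} wrote the variational equations of the constrained system as a Parisi differential equation. They reported that no quadratic term appears up to very high order in perturbation theory, and that for $1\le T\le2$ the constraint induces replica symmetry breaking at $q=T-1$. The cubic tail was tested numerically in \cite{BFM}.

On the rigorous side, the interpolation of Guerra and Talagrand \cite{Gue,Tal,Chen} gives lower bounds on $\Delta F$. Panchenko's formula for vector spins \cite{Pan} expresses the constrained free energy as an infimum over monotone paths of $2\times2$ matrices, but does not identify the optimal path. Ben Arous and Jagannath \cite{BJ} obtained free-energy barriers near overlaps with a positive replicon eigenvalue; at $\qe$ that eigenvalue vanishes when $\beta>1$. Chaos in temperature itself has been proved by Aronow and Lopatto \cite{AL}. To our knowledge none of the three predictions above (locking, the cubic law, the threshold $T-1$) has been proved.

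We prove all three, for equal temperatures and zero field. Theorem~\ref{T1} shows that the locked solution is exact for all $\beta>0$ and $\qe<|q|<1$. Theorem~\ref{T2} gives the cubic law at every $\beta>1$, with coefficient
\begin{equation}\label{kappa}
\kappa=\frac{2\beta^4a^2}{3(1+a)(3-a)},
\end{equation}
where $a$ is the mass of the Parisi measure at $\qe$. This is the only theorem that uses \cite{Lop}. Theorem~\ref{T3} gives the threshold $T-1$.

The difficulty is to show that no unlocked solution does better. We construct enough pairs around a common centre to match the interpolation bound. The construction succeeds if a matrix fixed-point equation has only the zero solution. The key observation is that an auxiliary Gaussian field decouples the two copies, and the matrix equation is then dominated by two scalar ones. Both are controlled by a concavity property of the Parisi equation.

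\section{The variational equations}

For $p\ge0$ let $\cM_p$ be the set of nondecreasing right-continuous functions $m:[0,p)\to[0,2]$. Given $m\in\cM_p$, let $\Phi$ solve
\begin{equation}\label{pde}
\Phi_t+\frac{\beta^2}2\big(\Phi_{yy}+m(t)\Phi_y^2\big)=0,\qquad \Phi(p,y)=\log2\cosh y,
\end{equation}
and put
\begin{align}
\cP(p,m)&=\Phi(0,0)-\frac{\beta^2}2\int_0^p t\,m(t)\,dt+\frac{\beta^2}4(1-p)^2,\\
V(q)&=\inf_{p\ge0,\ m\in\cM_p}\Big\{2\cP(p,m)+\frac{\beta^2}2(p-q)^2\Big\}.\label{V}
\end{align}
The expression in braces is minus the functional of \cite{RC} evaluated on the locked ansatz, with $p=p_d$ and $m=2x$.

The Parisi formula \cite{Tal} states that $f=\lim N^{-1}\E\log\sum_\sigma e^{\beta H(\sigma)}$ is the minimum of $\cP(1,m)$ over $m\le1$. The minimizer $m_0$ is the distribution function of the Parisi measure. We extend it by $1$ to all $t\ge\qe$. Since (\ref{pde}) is solved explicitly where $m=1$, one finds $\cP(p,m_0)=f$ for every $p\ge\qe$.

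\begin{theorem}\label{T1}
Let $\beta>0$ and $\qe<|q|<1$. Then (\ref{DF}) holds with
\[
\Delta F(q)=2f-V(|q|)>0 .
\]
The infimum in (\ref{V}) is attained.
\end{theorem}

We use standard properties of (\ref{pde}) \cite{AC,JT}, whose proofs do not need $m\le1$. The solution is even and strictly convex in $y$. Its $y$-derivatives of all positive orders are bounded, and they depend continuously on $m\in L^1$, as does $\Phi$. For a Brownian motion $B$ let
\[
dY_t=\beta^2m\,\Phi_y(t,Y_t)\,dt+\beta\,dB_t,\quad Y_0=0,\qquad \alpha_t=\Phi_y(t,Y_t),\qquad \Gamma(t)=\E\alpha_t^2 .
\]
Then $\alpha$ is a martingale in $[-1,1]$, $\Gamma(0)=0$, and
\begin{equation}\label{Gam}
\Gamma'=\beta^2\E\,\Phi_{yy}^2,\qquad \Gamma''=\beta^4\E\big[\Phi_{yyy}^2-2m\Phi_{yy}^3\big]\quad\text{a.e.},
\end{equation}
with the derivatives evaluated at $(t,Y_t)$. If $m=c$ on $[t,t')$, then $e^{c\Phi}$ solves the backward heat equation there. In that case the transition density of $Y$ from $(t,y)$ to $(t',y')$ is the Gaussian one multiplied by $e^{c\Phi(t',y')-c\Phi(t,y)}$. The first variation is
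\begin{equation}\label{var}
\frac{d}{d\theta}\cP\big(p,m+\theta(m'-m)\big)\Big|_{\theta=0}=\frac{\beta^2}2\int_0^p(m'-m)(\Gamma(t)-t)\,dt .
\end{equation}

For every bounded adapted process $b$, It\^o's formula gives
\begin{equation}\label{control}
\Phi(0,0)\ge\E\Big[\Phi\Big(p,\beta B_p+\beta^2\!\int_0^p\! mb_t\,dt\Big)-\frac{\beta^2}2\int_0^p mb_t^2\,dt\Big],
\end{equation}
with equality for $b=\alpha$. This holds also for other smooth convex Lipschitz terminal conditions. Let $\mathsf s(b)$ be the entropy of a spin of mean $b$, so that $\log2\cosh y\ge by+\mathsf s(b)$. If $b$ is a martingale in $[-1,1]$, it follows that
\begin{equation}\label{dual}
\cP(p,m)\ge\beta\E[b_pB_p]+\E\,\mathsf s(b_p)+\frac{\beta^2}2\int_0^pm\,(\E b_t^2-t)\,dt+\frac{\beta^2}4(1-p)^2,
\end{equation}
again with equality for $b=\alpha$. This dual form appears in \cite{Mou}.

One half of Theorem~\ref{T1} is the usual interpolation bound.

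\begin{lemma}\label{LG}
Let $p\ge0$ and $m\in\cM_p$. If $m\le1$, then $f\le\cP(p,m)$. In general, for every possible value $q$ of $R$,
\[
\frac1N\E\log\sum_{R=q}e^{\beta H(\sigma)+\beta H(\tau)}\le2\cP(p,m)+\frac{\beta^2}2(p-q)^2 .
\]
\end{lemma}

\begin{proof}
Consider $k=1$ or $2$ copies $\sigma^j$ with fixed overlap matrix $Q$. By continuity we may take $m$ to be a step function with $m<k$. Take a Ruelle cascade with leaves $\gamma$, overlaps $q_{\gamma\gamma'}\in[0,p]$ and Parisi parameters $m/k$ (see \cite{Book}). On it take independent Gaussian fields $z_i(\gamma)$ with covariance $q_{\gamma\gamma'}$ and $\zeta(\gamma)$ with covariance $q_{\gamma\gamma'}^2/2$. Let $\varphi(u)$ be $N^{-1}$ times the mean logarithm of the partition function with exponent
\[
\beta\sqrt u\Big(\sum_jH(\sigma^j)+k\sqrt N\zeta(\gamma)\Big)+\beta\sqrt{1-u}\sum_{i,j}z_i(\gamma)\sigma_i^j .
\]
Gaussian integration by parts gives
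\[
\varphi'=\frac{\beta^2}4\sum_{j,l}\Big[(Q_{jl}-p)^2-\E\big\langle(R_{jl}-q_{\gamma\gamma'})^2\big\rangle_u\Big]\le\frac{\beta^2}4\sum_{j,l}(Q_{jl}-p)^2,
\]
where $R_{jl}$ are the overlaps between two independent samples. Dropping the constraint gives $\varphi(0)\le k\Phi(0,0)$. Finally $\varphi(1)$ is the quantity to be bounded plus $\frac{k\beta^2}2\int tm\,dt$.
\end{proof}

We turn to the saddle-point equations. Suppose $m$ minimizes $\cP(p,\cdot)$ under the constraint $m\le k$, with $k=1$ or $2$. Write $m(t)=k\mu([0,t])$, where $\mu$ is a probability measure on $[0,p]$. By (\ref{var}), $\mu$ is supported on the minimizers of
\[
G(s)=\int_s^p(\Gamma(t)-t)\,dt .
\]
Since $\Gamma$ is $C^1$ and $\Gamma(0)=0$, this implies
\begin{equation}\label{opt}
\Gamma(s)=s,\qquad\Gamma'(s)\le1\qquad\text{at every point $s<p$ of the support of $\mu$.}
\end{equation}
In particular this applies to $m_0$, whose associated objects carry the index $0$. Note that $\qe<1$, because $\Gamma_0(1)<1$.

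We call $(p,m)$ a \emph{saddle point for $q$} if there is $r\in[0,p)$ such that
\begin{align}
&m=2\ \text{on }[r,p),\qquad\Gamma(r)=r,\qquad\Gamma'(r)\le1,\qquad\Gamma(p)=q,\label{S1}\\
&\int_s^r(\Gamma(t)-t)\,dt\ge0\ \text{ for all }s\le r,\qquad\int_0^rm\,(\Gamma(t)-t)\,dt=0 .\label{S2}
\end{align}
In that case we set $\lambda=\beta^2(p-r)$ and define a law on pairs of spins by
\[
\pi_y(\sigma,\tau)=e^{y(\sigma+\tau)+\lambda\sigma\tau}/\mathcal Z(y).
\]
Then $2\Phi(r,y)=\lambda+\log\mathcal Z(y)$, and each spin has mean $\Phi_y(r,y)$ under $\pi_y$.

\section{The $q>q_{EA}$ case}

\subsection{Concavity}

Shape properties of $\Gamma$ are central also in \cite{Lop}. The ones we need involve $m>1$, and we prove them from scratch.

\begin{lemma}\label{LC}
Let $p>0$, $m\in\cM_p$ and $c=m(p-)\in[1,2]$.

(a) The function $\Gamma$ is strictly concave near $p$, and on every interval $[t,p]$ such that $m=c$ on $[t,p)$.

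(b) Let $h_0=Y_p$ and $dh_s=\tanh h_s\,ds+dB'_s$, with $B'$ an independent Brownian motion. Then $k(s)=\E\tanh^2h_s-\Gamma(p)$ is strictly concave on $[0,\infty)$, and $\beta^2k'(0)=\Gamma'(p)$.
\end{lemma}

\begin{proof}
Call a finite measure \emph{unimodal} if it is a mixture of uniform laws on intervals $[-\ell,\ell]$, $\ell\ge0$. This class is preserved by Gaussian convolution, by multiplication by a bounded even function nonincreasing in $|y|$, and by weak limits. We claim that
\begin{equation}\label{uni}
e^{-c'\Phi(t,y)}\,\mathbb P(Y_t\in dy)\ \text{ is unimodal whenever }c'\ge m(t-).
\end{equation}
For a step function $m$, the measure $e^{-m(t)\Phi}\mathbb P(Y_t\in dy)$ evolves by Gaussian convolution between jumps. At a jump it is multiplied by $e^{-\Delta m\,\Phi}$. This proves (\ref{uni}) for step functions, and the general case follows by approximation.

(a) Suppose that $m=c$ on $[t,p)$, or that $t=p$. Put $u=\beta^2(p-t)$ and, with $z$ standard Gaussian,
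\[
Z(y)=e^{c\Phi(t,y)}=\E\big(2\cosh(y+\sqrt u z)\big)^c,\qquad M=Z'/Z,\qquad v=M'>0 .
\]
We first show that
\begin{equation}\label{sand}
Mv\le-v'\le2Mv\qquad(y\ge0).
\end{equation}

For the upper bound, $v+M^2=Z''/Z$ is the average of $c+c(c-1)\tanh^2h$ under the density proportional to $\cosh^c(h)\,e^{-h^2/2u}\cosh(yh/u)$ on $h\ge0$. These densities have a monotone likelihood ratio in $y\ge0$. Hence $(v+M^2)'\ge0$. For $u=0$ this is immediate.

For the lower bound, $\partial_uZ=Z''/2$ implies $\partial_u(Zv)=(Zv)''/2+Zv^2$. Therefore $\omega=(Zv)'=Z(v'+Mv)$ satisfies
\[
\partial_u\omega=\tfrac12\omega''+2v\omega-Zv^2M,\qquad \omega|_{y=0}=0 .
\]
At $u=0$ we have $Zv=c\,2^c\cosh^{c-2}y$, so $\omega\le0$ on $y\ge0$ because $c\le2$. The coefficient $v$ is bounded and $\omega$ grows at most exponentially. The maximum principle on the half-line gives $\omega\le0$ for all $u$, which completes the proof of (\ref{sand}).

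By (\ref{sand}) and symmetry, $3v'^2\le4Mv(-2v'-Mv)$ for all $y$. Integration by parts gives
\[
\int_{-\ell}^\ell Zv^3=2(Zv^2M)(\ell)+\int_{-\ell}^\ell ZMv(-2v'-Mv)\ \ge\ \frac34\int_{-\ell}^\ell Zv'^2 .
\]
Also $v'(0)=0$, which covers a point mass at the origin. By (\ref{uni}) we conclude that $\E\Phi_{yyy}^2\le\frac43c\,\E\Phi_{yy}^3$ at time $t$. So the right side of the formula (\ref{Gam}) for $\Gamma''$, with $m=c$, is negative. Taking $t=p$ and using continuity gives concavity near $p$.

(b) By (\ref{uni}), $Y_p$ has density $\nu(y)\cosh^2y$ with $\nu$ even and nonincreasing in $|y|$. The transition density of $h$ is the Gaussian one multiplied by $e^{-s/2}\cosh y'/\cosh y$, and it is reversible for the weight $\cosh^2y$. Thus $h_s$ has density $\nu_s(y)\cosh^2y$, where $\nu_s(y)=\E[\nu(h_s)\,|\,h_0=y]$. The likelihood-ratio argument used above shows that $\nu_s$ is again nonincreasing in $|y|$. By It\^o's formula $k'(s)=\E\sech^4h_s$, and
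\[
k''(s)=\E\big[4\tanh^2h_s\sech^4h_s-2\sech^6h_s\big]=-2\int\nu_s(y)\,(\tanh y\sech^2y)'\,dy .
\]
The last integrand without $\nu_s$ has a positive integral over every $[-\ell,\ell]$. Hence $k''<0$.
\end{proof}

Applying (a) to $m_0$ and using (\ref{opt}), we get
\begin{equation}\label{G0}
\Gamma_0\text{ is strictly concave on }[\qe,\infty),\qquad\Gamma_0(t)<t\quad(t>\qe).
\end{equation}
Moreover $\Gamma_0(t)$ increases to $1$ as $t\to\infty$, since the diffusion with drift $\beta^2\tanh y$ escapes to $\pm\infty$.

\subsection{The saddle point}

\begin{lemma}\label{LS}
For $\qe<q\le1$ we have $V(q)<2f$. If also $q<1$, the infimum in (\ref{V}) is attained, and every minimizer is a saddle point for $q$ with $p>q$.
\end{lemma}

\begin{proof}
Take $p=q$ and raise $m_0$ slightly on $[\qe,q)$. By (\ref{var}) and (\ref{G0}) this lowers $\cP$, so $V(q)<2f$.

For $p\ge\qe$, use (\ref{dual}) with the martingale of $m_0$. It gives
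\[
\cP(p,m)\ge f+\frac{\beta^2}2\int_0^p(m-m_0)(\Gamma_0-t)\,dt .
\]
The integral over $[0,\qe]$ is nonnegative, because the function $G$ of $m_0$ is minimal at $\qe$ and on the whole Parisi support. On $[\qe,p]$ the integrand is at least $\Gamma_0-t$. Hence
\begin{equation}\label{loc}
2\cP(p,m)+\frac{\beta^2}2(p-q)^2\ge2f+\beta^2\int_{\qe}^p(\Gamma_0(t)-q)\,dt .
\end{equation}
For $q<1$ the right side diverges as $p\to\infty$. A minimizer therefore exists by Helly's selection theorem.

Let $(p,m)$ be a minimizer. Since $\cP(p,m)<f$, Lemma~\ref{LG} forces $p>0$ and $c=m(p-)>1$. Let $r$ be the supremum of the support of $\mu$ in $[0,p)$. If $r=p$, then $\Gamma(t)-t$ has infinitely many zeros accumulating at $p$, contrary to Lemma~\ref{LC}(a). So $r<p$, and $m=c$ on $[r,p)$. By (\ref{opt}) and Lemma~\ref{LC}(a),
\begin{equation}\label{below}
\Gamma(t)<t\qquad(r<t\le p).
\end{equation}
Thus $G(r)<0=G(p)$. So $\mu$ has no atom at $p$, which means $c=2$. Condition (\ref{S2}) holds because $G$ is minimal at $r$ and on the support of $\mu$.

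It remains to vary $p$, keeping $m=2$ after $r$. We have
\[
\partial_p\,2\Phi(0,0)=\beta^2\E[1+\tanh^2Y_p]=\beta^2(1+\Gamma(p)).
\]
The derivative of the expression in (\ref{V}) is therefore $\beta^2(\Gamma(p)-q)$. Hence $\Gamma(p)=q$, and $p>q$ by (\ref{below}).
\end{proof}

In the rest of this section $(p,m)$ is any saddle point for $q$. Note that (\ref{below}) and $\Gamma'(p)\le1$ follow from (\ref{S1}) and Lemma~\ref{LC}(a).

\subsection{Stability of the locked solution}

Fix $n\ge1$. Given $y$, let $x\in\mathbb R^{2n}$ consist of $n$ independent pairs with law $\pi_y$, with the mean subtracted from each coordinate. For a positive semidefinite matrix $S$ consider the observation $\sqrt Sx+z$, with $z$ standard Gaussian. Let $D_y(S)$ be the relative entropy of its law with respect to that of $z$. Let $K_y(S)=\E[\hat x\hat x^T]$, where $\hat x$ is the conditional mean of $x$ given the observation. Let $D$ and $K$ be the averages of $D_y$ and $K_y$ over $y=Y_r$.

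We use three standard facts \cite{RPD}.
\begin{itemize}
\item An observation $Ax+z$ is equivalent to the one with $S=A^TA$.
\item Two independent observations are equivalent to one with the sum of their matrices. In particular $K$ is increasing for the order $\preceq$ of symmetric matrices.
\item $D$ is $C^1$, with $\nabla D=K/2$.
\end{itemize}
Below, $\|\cdot\|$ is the Frobenius norm.

\begin{lemma}\label{LK}
For every $n$ and every $S\succeq0$ we have $D(S)\le\|S\|^2/(4\beta^2)$.
\end{lemma}

\begin{proof}
Let $J$ be the block-diagonal matrix with $n$ blocks, each the $2\times2$ matrix of ones. The observation with matrix $tJ$, for $0\le t\le\lambda$, observes the sum $\sigma+\tau$ of each pair. The posterior of a pair has the same form as $\pi_y$, with coupling $\lambda-t$ and field $y'=y+t(\sigma+\tau)+\sqrt tz$. Summing over $\sigma,\tau$ shows that the density of $y'$ is the transition density of $Y$ from time $r$ to time $r+t/\beta^2$. Therefore
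\begin{equation}\label{K1}
K(tJ)=\big(\Gamma(r+t/\beta^2)-r\big)J .
\end{equation}

At $t=\lambda$ the coupling has disappeared, and the two spins are conditionally independent with mean $\tanh Y_p$. In particular
\begin{equation}\label{qq}
\E\,\pi_{Y_r}(\sigma\tau)=\Gamma(p)=q,
\end{equation}
where $\pi_y(\sigma\tau)$ denotes the mean of $\sigma\tau$. A further observation with matrix $sI$ makes the fields of the two spins evolve independently, each as the process $h_s$ of Lemma~\ref{LC}(b). Hence
\begin{equation}\label{K2}
K(\lambda J+sI)=(q-r)J+k(s)I .
\end{equation}

Since $D$ grows at most linearly, $D(S)-\|S\|^2/4\beta^2$ has a maximizer $S$ on the cone $S\succeq0$. There the matrix $A=S-\beta^2K(S)$ satisfies $A\succeq0$ and $\operatorname{tr}AS=0$. Thus $\operatorname{tr}A^2=-\beta^2\operatorname{tr}AK(S)\le0$, and
\[
S=\beta^2K(S).
\]

Let $s\ge0$ be minimal such that $S\preceq\lambda J+sI$. By monotonicity, (\ref{K2}) and $q<p$,
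\[
S\preceq\beta^2(q-r)J+\beta^2k(s)I\preceq\lambda J+\beta^2k(s)I .
\]
Lemma~\ref{LC}(b) and $\Gamma'(p)\le1$ give $\beta^2k(s)<s$ for $s>0$. So $s=0$.

Now let $t\in[0,\lambda]$ be minimal such that $S\preceq tJ$. By (\ref{K1}), $S\preceq\beta^2(\Gamma(r+t/\beta^2)-r)J$. By (\ref{below}) this forces $t=0$. Hence $S=0$.
\end{proof}

Choose deterministic $y_1,\dots,y_N$ whose empirical law converges to the law of $Y_r$. The vector $\mathbf c$ with entries $c_i=\Phi_y(r,y_i)$ will be our centre. Let $\Pi$ be the law of $n$ pairs of configurations $(\sigma^l,\tau^l)$, where the pairs at site $i$ have law $\pi_{y_i}$ and everything is independent. Write $x=(x^1,\dots,x^{2n})$ for the vectors $\sigma^l-\mathbf c$ and $\tau^l-\mathbf c$, and $x_i\in\mathbb R^{2n}$ for their entries at site $i$. Put
\[
\mathcal H(x)=\beta\sum_{j=1}^{2n}H(x^j),\qquad R(x,x')=\frac1N\sum_ix_ix_i'^{\,T}.
\]
Then $\E\,\mathcal H(x)\mathcal H(x')=\frac{\beta^2N}2\|R(x,x')\|^2$.

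Let $\bar s$ be the mean entropy of $\pi_{Y_r}$. Let $Q$ be the $2\times2$ matrix with diagonal entries $1-r$ and off-diagonal entries $q-r$, and let $Q_n$ be block diagonal with $n$ blocks $Q$. By (\ref{qq}), $\Gamma(r)=r$ and the law of large numbers, there are $\eta_N\to0$ such that the set $\mathcal B$ defined by
\begin{equation}\label{typ}
\|R(x,x)-Q_n\|\le\eta_N,\qquad\Big|\frac{\sigma^l\cdot\tau^l}N-q\Big|\le\eta_N\ \ (l\le n),\qquad\Pi(x)\le e^{-nN(\bar s-\eta_N)}
\end{equation}
satisfies $\Pi(\mathcal B)\to1$.

The next lemma says that fluctuations around the centre contribute their annealed free energy. Its first step adapts the argument of El Alaoui and Krzakala \cite{EK}.

\begin{lemma}\label{LB}
For each fixed $n$,
\[
\E\log\int_{\mathcal B}e^{\mathcal H}\,d\Pi\ \ge\ nN\frac{\beta^2}4\|Q\|^2-o(N).
\]
\end{lemma}

\begin{proof}
Put
\[
L=\int\exp\Big(\mathcal H(x')-\frac{\beta^2N}4\|R(x',x')\|^2\Big)\,d\Pi(x'),
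\]
and let $L_{\mathcal B}$ be the same integral over $\mathcal B$. Then $\E L=1$. Let $\mathbb P^*=L\,\mathbb P$ be the tilted law of the disorder. Under $\mathbb P^*$, the field $\mathcal H(x')$ is distributed as $\mathcal H(x')+\frac{\beta^2N}2\|R(x,x')\|^2$ under $\mathbb P$, where $x\sim\Pi$ is independent. We claim that the relative entropy $\E^*\log L$ is $o(N)$.

Given $\varepsilon>0$, there is a finite set of matrices $M$, independent of $N$, such that all possible $R$ satisfy
\[
\tfrac12\beta^2\|R\|^2\le\varepsilon+\max_M\big(\beta^2\operatorname{tr}M^TR-\tfrac12\beta^2\|M\|^2\big).
\]
Let $L_M$ be $L$ with the term $\beta^2\sum_ix_i^TMx_i'$ added to the exponent. The variance of $\log L_M$ is $O(N)$, by the Gaussian Poincar\'e and Efron-Stein inequalities. Therefore
\begin{equation}\label{LM}
\E^*\log L\le\max_M\big(\E\log L_M-\tfrac12\beta^2N\|M\|^2\big)+\varepsilon N+o(N).
\end{equation}

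Write $\beta^2M=OS$ with $O$ orthogonal and $S\succeq0$. Interpolate between $\mathcal H(x')$ and $\sum_iz_i\cdot\sqrt Sx_i'$, subtracting half the variance from the exponent at each stage. The derivative of the mean logarithm is the mean of
\[
\frac N2\Big(\operatorname{tr}SR-\frac{\beta^2}2\|R\|^2\Big)\le\frac{N\|S\|^2}{4\beta^2},
\]
where $R$ is the overlap of two samples. Hence
\[
\E\log L_M\le\frac{N\|S\|^2}{4\beta^2}+\sum_i\E\log\rho_i\big(\sqrt SO^Tx_i+z_i\big),
\]
where $\rho_i$ is the density of $\sqrt Sx_i+z_i$ with respect to the standard Gaussian law.

By Gibbs' inequality, the $i$th term is at most the relative entropy of $\sqrt SO^Tx_i+z_i$, which is $D_{y_i}(S')$ with $S'=OSO^T$. Since $\|S'\|=\|S\|=\beta^2\|M\|$, each term of the maximum in (\ref{LM}) is at most
\[
N\big(D(S')-\|S'\|^2/4\beta^2\big)+o(N).
\]
Lemma~\ref{LK} now proves the claim.

Next,
\[
\mathbb P^*(L_{\mathcal B}\le\tfrac14)\le\Pi(\mathcal B^c)+\E\big[L_{\mathcal B}1\{L_{\mathcal B}\le\tfrac14\}\big]\le\tfrac14+o(1).
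\]
By the claim and the entropy inequality, $\mathbb P(L_{\mathcal B}>\frac14)\ge e^{-o(N)}$. The function $\log L_{\mathcal B}$ is $O(\sqrt N)$-Lipschitz in the disorder, so Gaussian concentration gives $\E\log L_{\mathcal B}\ge-o(N)$. The first condition in (\ref{typ}) finishes the proof.
\end{proof}

\subsection{Construction of the pairs}

We still have to choose a centre of high energy. Write $H(\sigma)=\frac12\sigma^TW\sigma$ with $W$ symmetric. With probability tending to one the operator norm of $W$ is at most $3$. On this event $H$ is $3\sqrt N$-Lipschitz on the ball of radius $\sqrt N$.

\begin{lemma}\label{LE}
Let $\mathcal O$ be the set of vectors obtained from $\mathbf c$ by permuting its entries. Then
\[
\liminf_N\frac1N\E\max_{\mathcal O}H\ge\E[\alpha_rB_r].
\]
\end{lemma}

\begin{proof}
We use the following case of Panchenko's constrained Parisi formula \cite{Pan}. Let $\mathcal X\subset[-1,1]$ be finite, let $\nu$ be a law on $\mathcal X$ with second moment $\hat r$, and let $b>0$. Consider spins with uniform prior on $\mathcal X$, weight $e^{bH}$, and empirical law within $\varepsilon$ of $\nu$. As $N\to\infty$ and then $\varepsilon\to0$, their free energy is at least
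\begin{equation}\label{Pan}
\inf_{m',\psi}\Big\{\Psi(0,0)-\int\psi\,d\nu-\frac{b^2}2\int_0^{\hat r}t\,m'(t)\,dt\Big\}.
\end{equation}
Here $\psi:\mathcal X\to\mathbb R$, and $m'$ is nondecreasing with values in $[0,1]$. The function $\Psi$ solves the equation in (\ref{pde}) with $(b,m')$ in place of $(\beta,m)$ and
\[
\Psi(\hat r,y)=\log\frac1{|\mathcal X|}\sum_{\xi\in\mathcal X}e^{\xi y+\psi(\xi)} .
\]
To obtain this case, append to each spin the indicators of its possible values, as components that do not enter the Hamiltonian. The self-overlap constraint of \cite{Pan} then fixes the empirical law.

Take $b$ a large integer and $\mathcal X=b^{-2}\mathbb Z\cap[-1,1]$. Let $\hat\alpha$ be $\alpha_r$ rounded away from zero to $\mathcal X$, and let $\nu$ be its law. Then $r\le\hat r\le r+2b^{-2}$. Use the martingale $\hat\alpha_t$ of conditional expectations of $\hat\alpha$ as the control in (\ref{control}), together with $\Psi(\hat r,y)\ge\hat\alpha y+\psi(\hat\alpha)-\log|\mathcal X|$. The expression in (\ref{Pan}) is then at least
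\[
b\,\E[\hat\alpha B_r]-\log|\mathcal X|+\frac{b^2}2\int_0^{\hat r}m'\,(\E\hat\alpha_t^2-t)\,dt .
\]
Since $m'$ is nondecreasing, (\ref{S2}) gives $\int_0^rm'(\Gamma-t)\,dt\ge0$. As $|\hat\alpha_t-\alpha_t|\le b^{-2}$ for $t\le r$, and $\E\hat\alpha_t^2=\hat r$ afterwards, the last integral is at least $-O(b^{-2})$.

The free energy is at most $b$ times the mean maximum of $H/N$ over the constrained set. By sorting the entries, every vector in that set is within distance $(O(b^{-2})+o_\varepsilon(1)+o_N(1))\sqrt N$ of $\mathcal O$. Divide by $b$, use the Lipschitz bound, and let $N\to\infty$, $\varepsilon\to0$ and $b\to\infty$ in this order.
\end{proof}

The centre of maximal energy depends on the disorder, so Lemma~\ref{LB} is needed for many centres at once. We get this by taking $n$ large, a device due to Subag \cite{Sub} and to Chen, Panchenko and Subag \cite{CPS}.

\begin{proposition}\label{PL}
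Let $(p,m)$ be a saddle point for $q$, let $\eta>0$, and let $Z_\eta$ be the sum of $e^{\beta H(\sigma)+\beta H(\tau)}$ over the pairs with $|R-q|\le\eta$. Then, almost surely,
\[
\liminf_N\frac1N\log Z_\eta\ge2\cP(p,m)+\frac{\beta^2}2(p-q)^2 .
\]
\end{proposition}

\begin{proof}
Fix $\theta\in(0,1)$. Choose a deterministic $\theta\sqrt N$-net of $\mathcal O$, contained in $\mathcal O$, with at most $(3/\theta)^N$ points. To each point $\mathbf c'$ of the net attach the correspondingly permuted $\Pi$ and $\mathcal B$, and put
\[
\Lambda(\mathbf c')=\log\int_{\mathcal B}e^{\mathcal H}\,d\Pi .
\]
All these variables have the same law. On $\mathcal B$ the variance of $\mathcal H$ is at most $3\beta^2nN$ for large $N$. So each $\Lambda(\mathbf c')$ falls $\theta nN$ below its mean with probability at most $\exp(-\theta^2nN/6\beta^2)$. Take $n$ so large that this beats the size of the net. By Lemma~\ref{LB}, with probability tending to one,
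\[
\Lambda(\mathbf c')\ge nN\Big(\frac{\beta^2}4\|Q\|^2-2\theta\Big)\qquad\text{for every point of the net.}
\]
By Lemma~\ref{LE} and concentration, with probability tending to one some point of the net has $H(\mathbf c')\ge N(\E[\alpha_rB_r]-4\theta)$.

Around this point,
\[
\beta\sum_{l\le n}\big(H(\sigma^l)+H(\tau^l)\big)=2n\beta H(\mathbf c')+\beta\,\mathbf c'^{\,T}W\sum_jx^j+\mathcal H(x).
\]
On $\mathcal B$ we have $|\sum_jx^j|^2\le(4n+o(1))N$, so the middle term is at least $-7\beta N\sqrt n$. Bound $Z_\eta^n$ from below by the sum over $\mathcal B$, and use the last condition in (\ref{typ}). Letting $n\to\infty$ and then $\theta\to0$ gives, in probability, the lower bound
\begin{equation}\label{TAP}
2\beta\,\E[\alpha_rB_r]+\bar s+\frac{\beta^2}2\big[(1-r)^2+(q-r)^2\big]
\end{equation}
for $N^{-1}\log Z_\eta$. Gaussian concentration makes it almost sure.

It remains to identify (\ref{TAP}). The equality case of (\ref{control}) on $[0,r]$ gives
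\[
\Phi(0,0)=\E\Phi(r,Y_r)-\frac{\beta^2}2\int_0^rm\Gamma\,dt .
\]
The martingale property gives $\E[\alpha_rY_r]=\beta\E[\alpha_rB_r]+\beta^2\int_0^rm\Gamma\,dt$. With (\ref{S2}) these yield
\[
\Phi(0,0)-\frac{\beta^2}2\int_0^rtm\,dt=\beta\E[\alpha_rB_r]+\E\big[\Phi(r,Y_r)-\alpha_rY_r\big].
\]
By (\ref{qq}), twice the last expectation equals $\bar s+\lambda(1+q)$. Finally,
\[
\lambda(1+q)-\beta^2(p^2-r^2)+\frac{\beta^2}2\big[(1-p)^2+(p-q)^2\big]=\frac{\beta^2}2\big[(1-r)^2+(q-r)^2\big].
\]
So (\ref{TAP}) equals $2\cP(p,m)+\frac{\beta^2}2(p-q)^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T1}]
By symmetry take $q>0$. Lemma~\ref{LS} and Proposition~\ref{PL} give $\liminf N^{-1}\log Z_\eta\ge V(q)$. Lemma~\ref{LG} at the minimizer, with concentration and a sum over at most $N+1$ values of $R$, gives $\limsup N^{-1}\log Z_\eta\le V(q)+O(\eta)$. Subtract the unconstrained value $2f$. Positivity is in Lemma~\ref{LS}.
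\end{proof}

\section{The $q\to q_{EA}$ limit}

Here $\beta>1$, and we use the result of \cite{Lop}: the support of the Parisi measure is $[0,\qe]$, with $\qe>0$ and an atom of mass $a>0$ at $\qe$.

\begin{theorem}\label{T2}
For every $\beta>1$, with $\kappa$ given by (\ref{kappa}),
\[
\Delta F(\qe+\delta q)=\kappa\,\delta q^3+O(\delta q^4)\qquad(\delta q\downarrow0).
\]
Consequently, almost surely,
\[
\lim_N\frac1N\log\big\langle e^{\epsilon NR}\big\rangle=\epsilon\,\qe+\frac{2\,\epsilon^{3/2}}{3\sqrt{3\kappa}}+O(\epsilon^2)\qquad(\epsilon\downarrow0).
\]
The implied constants may depend on $\beta$.
\end{theorem}

\begin{proof}
By (\ref{opt}), $\Gamma_0(t)=t$ on $[0,\qe]$. Let $C=\sech^2Y_{\qe}$ for the diffusion of $m_0$, and let $w=\beta^4\E C^3$. Letting $t\uparrow\qe$ in (\ref{Gam}), with $m_0(\qe-)=1-a$, gives
\begin{equation}\label{marg}
\beta^2\E C^2=1,\qquad\beta^4\E[4C^2-4C^3]=2(1-a)w .
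\end{equation}
Hence $w=2\beta^2/(3-a)$ and $\kappa=\beta^2wa^2/(3(1+a))$. We claim that for $p=\qe+d$,
\begin{equation}\label{A3}
\min_{m\in\cM_p}\cP(p,m)=f-\tfrac12\kappa d^3+O(d^4)\qquad(d\downarrow0).
\end{equation}
Write $s=t-\qe$, $s_0=d/(1+a)$ and $g(s)=\min(as,d-s)$. Then
\[
\int_0^dg^2\,ds=\frac{a^2d^3}{3(1+a)^2},\qquad\int_0^dsg\,ds=\frac{a(2+a)d^3}{6(1+a)^2}.
\]

\emph{Lower bound in (\ref{A3}).} Let $b_t$ be the martingale of $m_0$ up to time $\qe$. Continue it by
\[
db_t=\beta\,C_t(1+\beta^2gC_t)\,dB_t,\qquad C_t=1-b_t^2 ;
\]
it stays in $(-1,1)$. Put $\gamma(t)=\E b_t^2$. Since $\mathsf s''(b)=-1/(1-b^2)$, for $t>\qe$ we have
\[
\frac d{dt}\big(\beta\E[b_tB_t]+\E\,\mathsf s(b_t)\big)=\frac{\beta^2}2\E\big[C_t-\beta^4g^2C_t^3\big].
\]
Now (\ref{dual}) is an equality for $m_0$ at $p=\qe$, and $\gamma(t)=t$ before $\qe$. So for every $m\in\cM_p$,
\begin{equation}\label{low3}
\cP(p,m)-f\ge\frac{\beta^2}2\int_{\qe}^p\big[(m-1)(\gamma(t)-t)-\beta^4g^2\E C_t^3\big]\,dt .
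\end{equation}
It\^o's formula for polynomials in $b_t$ and (\ref{marg}) give $\beta^4\E C_t^3=w+O(d)$ and $\beta^2\E C_t^2=1-2aws+O(d^2)$. Therefore $\gamma'-1=2w(g-as)+O(d^2)$, that is,
\[
\gamma(t)-t=-w(1+a)(s-s_0)_+^2+O(d^3).
\]
Since $|m-1|\le1$, the right side of (\ref{low3}) is at least
\[
-\frac{\beta^2w}2\cdot\frac{a^3+a^2}{3(1+a)^2}\,d^3-O(d^4)=-\tfrac12\kappa d^3-O(d^4).
\]

\emph{Upper bound in (\ref{A3}).} For $0\le\theta\le1$ let $m_\theta=m_0$ before $\qe$ and $m_\theta=1-\theta g'$ after $\qe$. Then $m_1$ equals $1-a$ for $0\le s<s_0$ and $2$ for $s\ge s_0$. All $m_\theta$ belong to $\cM_p$. The difference $\mathcal D=\Phi_\theta-\Phi_0$ vanishes at time $p$ and solves
\[
\mathcal D_t+\frac{\beta^2}2\big(\mathcal D_{yy}+m_\theta(\Phi_\theta+\Phi_0)_y\mathcal D_y\big)=-\frac{\beta^2}2(m_\theta-m_0)\tanh^2y .
\]
The coefficients have bounded $y$-derivatives of all orders, so $\mathcal D$ and each of its $y$-derivatives are $O(d)$.

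Integrate the equation over $[\qe,p]$. The source integrates to zero, because $g(0)=g(d)=0$. Hence $\mathcal D(\qe,\cdot)$ and its derivatives are $O(d^2)$. The same holds at earlier times, where there is no source. By Gronwall's inequality the two diffusions differ by $O(d^2)$ up to time $\qe$. Thus $\Gamma_\theta'(\qe)=1+O(d^2)$.

On $[\qe,p]$, (\ref{Gam}) and (\ref{marg}) give $\Gamma_\theta''=2w(1-a-m_\theta)+O(d)$. So $\Gamma_\theta'-1=2w(\theta g-as)+O(d^2)$. By (\ref{var}) and an integration by parts,
\[
\cP(p,m_1)-f=\frac{\beta^2}2\int_0^1d\theta\int_0^dg\,(\Gamma_\theta'-1)\,ds=\beta^2w\int_0^d\big(\tfrac12g^2-asg\big)\,ds+O(d^4).
\]
This equals $-\frac12\kappa d^3+O(d^4)$, and (\ref{A3}) is proved.

\emph{Conclusion.} Let $q=\qe+\delta q$. The choice $p=q$ gives $V(q)\le2f-\kappa\,\delta q^3+O(\delta q^4)$.

At a minimizer $p>q$, and by (\ref{loc}) the average of $\Gamma_0$ over $[\qe,p]$ is less than $q$. By concavity $\Gamma_0(p)<\qe+2\delta q$. Since $\Gamma_0$ is increasing and $\Gamma_0'(\qe)=1$, this gives $d=O(\delta q)$. Then (\ref{A3}) yields
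\[
V(q)\ge2f-\kappa d^3+\frac{\beta^2}2(d-\delta q)^2-O(\delta q^4)\ge2f-\kappa\,\delta q^3-O(\delta q^4).
\]

For the last assertion, note that $V$ is upper semicontinuous and $V<2f$ on $(\qe,1]$. By Lemma~\ref{LG}, overlaps larger than $\qe+\eta$ thus have a cost bounded away from zero. Overlaps $R\le\qe$ contribute at most $\epsilon\qe$. For small $\epsilon>0$, Laplace's method and Theorem~\ref{T1} therefore show that the limit is $\epsilon\qe+\sup_{\delta q>0}[\epsilon\,\delta q-\Delta F(\qe+\delta q)]$, with the supremum restricted to small $\delta q$. The cubic law gives the stated expansion.
\end{proof}

\section{The $T\ge T_c$ case}

For $\beta\le1$ we have $\qe=0$ and $f=\log2+\beta^2/4$. The paramagnetic solution predicts the cost
\[
\Delta F_{RS}(q)=\frac{1+q}2\log(1+q)+\frac{1-q}2\log(1-q)-\frac{\beta^2q^2}2 .
\]

\begin{theorem}\label{T3}
Let $T\ge1$ and $0<|q|<1$. If $|q|\le T-1$, then $\Delta F(q)=\Delta F_{RS}(q)$. If $|q|>T-1$, then $\Delta F(q)>\Delta F_{RS}(q)$.
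\end{theorem}

\begin{proof}
Take $q>0$, $m\equiv2$ and $p=\beta^{-2}\operatorname{artanh}q$. The expression in (\ref{V}) equals
\[
\log(4\cosh\beta^2p)-\beta^2pq+\frac{\beta^2}2(1+q^2)=2f-\Delta F_{RS}(q).
\]
Here $r=0$, $\Gamma(p)=\tanh\beta^2p=q$ and $\Phi_{yy}(0,0)=1+q$. So $\Gamma'(0)=\beta^2(1+q)^2$.

If $q\le T-1$, then $(p,m)$ is a saddle point for $q$, and Proposition~\ref{PL} and Lemma~\ref{LG} give equality. If $q>T-1$, then (\ref{opt}) fails at $s=0$. Hence $m$ is not a minimizer, and $V(q)<2f-\Delta F_{RS}(q)$.
\end{proof}

\section{Conclusions}

For two SK copies at equal temperature and in zero field, \emph{the locked solution gives the exact quenched cost of every overlap with $\qe<|q|<1$}. The matrix-valued variational problem reduces to a scalar one, which differs from Parisi's essentially by letting the order parameter reach $2$.

Throughout the spin-glass phase the cost starts at third order, so the absence of a quadratic term found in perturbation theory \cite{FPV,RC} is exact. The coefficient depends only on $\beta$ and on the weight of the peak at $\qe$. The free energy of two copies with an attractive coupling $\epsilon$ has a corresponding $\epsilon^{3/2}$ singularity.

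The proof is restricted in three ways. It uses zero field in (\ref{uni}). It uses the number of copies in Lemma~\ref{LC}, where $c=2$ is the borderline case. It uses equal temperatures in the choice of a common centre. We have not treated the crossover at $q_{\max}$ conjectured in \cite{RC} for $T_1\ne T_2$, nor the tail of the disorder-averaged overlap distribution, to which rare samples may contribute.

\begin{thebibliography}{99}
\bibitem{RC} T. Rizzo and A. Crisanti, \emph{Chaos in temperature in the Sherrington-Kirkpatrick model}, arXiv:cond-mat/0209333.
\bibitem{FPV} S. Franz, G. Parisi and M. A. Virasoro, \emph{The replica method on and off equilibrium}, J. Phys. I France {\bf 2}, 1869 (1992).
\bibitem{BFM} A. Billoire, S. Franz and E. Marinari, J. Phys. A {\bf 36}, 15 (2003).
\bibitem{Lop} P. Lopatto, \emph{Full replica symmetry breaking in the Sherrington-Kirkpatrick model}, arXiv:2607.11756.
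\bibitem{AL} P. M. Aronow and P. Lopatto, \emph{Overlap structure of mixed even $p$-spin models}, arXiv:2609.17442.
\bibitem{CPS} W.-K. Chen, D. Panchenko and E. Subag, \emph{Generalized TAP free energy}, Comm. Pure Appl. Math. {\bf 76}, 1329 (2023).
\bibitem{Gue} F. Guerra, Comm. Math. Phys. {\bf 233}, 1 (2003).
\bibitem{Tal} M. Talagrand, \emph{The Parisi formula}, Ann. of Math. {\bf 163}, 221 (2006).
\bibitem{Chen} W.-K. Chen, \emph{Variational representations for the Parisi functional and the two-dimensional Guerra-Talagrand bound}, Ann. Probab. {\bf 45}, 3929 (2017).
\bibitem{Pan} D. Panchenko, \emph{Free energy in the mixed $p$-spin models with vector spins}, Ann. Probab. {\bf 46}, 865 (2018).
\bibitem{BJ} G. Ben Arous and A. Jagannath, \emph{Spectral gap estimates in mean field spin glasses}, Comm. Math. Phys. {\bf 361}, 1 (2018).
\bibitem{AC} A. Auffinger and W.-K. Chen, Probab. Theory Related Fields {\bf 161}, 817 (2015); Comm. Math. Phys. {\bf 335}, 1429 (2015).
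\bibitem{JT} A. Jagannath and I. Tobasco, \emph{A dynamic programming approach to the Parisi functional}, Proc. Amer. Math. Soc. {\bf 144}, 3135 (2016).
\bibitem{Mou} J.-C. Mourrat, \emph{Un-inverting the Parisi formula}, arXiv:2308.10715.
\bibitem{Book} D. Panchenko, \emph{The Sherrington-Kirkpatrick Model} (Springer, 2013).
\bibitem{RPD} G. Reeves, H. D. Pfister and A. Dytso, \emph{Mutual information as a function of matrix SNR for linear Gaussian channels}, Proc. IEEE ISIT (2018).
\bibitem{EK} A. El Alaoui and F. Krzakala, \emph{Estimation in the spiked Wigner model: a short proof of the replica formula}, Proc. IEEE ISIT (2018).
\bibitem{Sub} E. Subag, \emph{Free energy landscapes in spherical spin glasses}, arXiv:1804.10576.
\end{thebibliography}

\end{document}
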